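# Bias reduction in kernel density estimation under a Lipschitz condition of unknown order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mynbaev and Martins-Filho (2010) attach to each $k$ a kernel whose estimator has bias $O(h^{2k})$ wherever a bounded continuous density satisfies a Lipschitz condition of order $2k$. The order has to be known. We construct, in any dimension $d$, one bounded continuous kernel that does this for all $k$ at once. If at a point the centred differences of some even order with step $y$ are $O(|y|^\beta)$, then the bias there is $O(h^\beta)$ and the variance is $O(1/(nh^d))$. The bounds hold for all $n$ and $h$, with constants depending on the order, and need no other assumption on the density. No flat-top kernel has this property, nor does any kernel with tails $O(\exp(-\log^q|y|))$, $q>2$, whereas every $q<2$ is attainable. We deduce a nonnegative pointwise estimator that adapts to the order and to $\beta$. For each $k$ we also find a seed, allowed to change sign, that makes the kernel of Mynbaev and Martins-Filho nonnegative and gives bias $O(h^2)$ under their condition.

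**Keywords:** adaptive estimation; bias reduction; finite differences; kernel density estimation; Mellin transform

**AMS classification codes:** 62G07, 62G20

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent copies of a random vector $X\in\mathbb R^d$ with density $f$, of which we fix a finite-valued version. A kernel $L$ and a bandwidth $h>0$ give the estimator

$$\hat f_L(x)=\frac1{nh^d}\sum_{i=1}^nL\Big(\frac{X_i-x}{h}\Big),\tag{1}$$

whose bias and variance we denote by $B$ and $V$. Smoothness will be measured by the centred differences

$$\Delta_y^{2k}f(x)=\sum_{s=-k}^kc_{k,s}f(x+sy),\qquad c_{k,s}=(-1)^{s+k}\binom{2k}{s+k},$$

through the condition

$$|\Delta_y^{2k}f(x)|\le H|y|^\beta\quad\text{for }|y|\le\varepsilon.\tag{2}$$

Here $k\ge1$ is an integer, $\beta,\varepsilon>0$, $H\ge0$, and $x$ is a single point.

Mynbaev and Martins-Filho (2010), henceforth MM, treat $d=1$ and $\beta=2k$. From a seed kernel they form a kernel $M_k$. Their Theorem 6 shows that its bias is $O(h^{2k})$ if $f$ is bounded and continuous, and controls the variance under an additional Lipschitz condition of order 2. The kernel must be matched to $k$. Choosing $k$ too large is no safeguard: in Section 4 the condition of order 4 holds, yet $M_3$ has bias of order $h^2$.

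Later work extended the method to derivatives (Mynbaev, Martins-Filho, and Aipenova 2016) and reduced the leading bias constant for differentiable densities (Mynbaev, Nadarajah, Withers, and Aipenova 2014), in both cases for a given order. An analogue of $M_k$ for forward differences is used by Kerkyacharian, Lepski, and Picard (2001). Under Hölder or Fourier conditions, an unknown order can be handled by flat-top kernels (Devroye 1992; Politis and Romano 1999). One can also select the order of the kernel from the data (Bertin, El Kolei, and Klutchnikoff 2019). These results do not cover (2), which holds when $f$ is within $O(|y|^\beta)$ of a polynomial of degree below $2k$ near $x$ but does not imply such an approximation. We know of no earlier estimator that treats (2) for all $k$.

We improve Theorem 6 of MM in the following respects.

(a) One kernel $M$ has bias $O(h^\beta)$ under (2) for every $k$ and $\beta$. Under the hypotheses of MM its bias is moreover $o(h^{2k})$ at almost every point (Theorem 5).

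(b) The bias and variance bounds need neither boundedness nor continuity of $f$, nor the condition of order 2 (Theorems 4 and 5).

(c) Flat-top kernels, compactly supported kernels and kernels with Gaussian tails all fail for infinitely many $k$, even on densities that meet every hypothesis of MM. On the scale of tails $\exp(-\log^q|y|)$, the critical exponent is $q=2$ (Theorems 2 and 6).

(d) A nonnegative estimator, using none of $k,\beta,H,\varepsilon$, has mean squared error $O((\log n/n)^{2\beta/(2\beta+d)})$ under (2) (Theorem 7).

The proof of (b) also answers the closing question of MM, who asked for seeds other than the Cauchy density that make $M_k$ nonnegative.

Section 2 constructs the kernels, and Section 3 studies the estimators. Section 4 gives an example and Section 5 a summary. The letters $C,c$ denote positive constants that may change from line to line.

## 2. Lipschitz conditions, their symbols and a kernel for all orders

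### 2.1. *Lipschitz conditions and their symbols*

Put $a_{k,s}=-2c_{k,s}/c_{k,0}$ and define the symbol

$$D_k(z)=\sum_{s=1}^ka_{k,s}s^z,\qquad z\in\mathbb C.$$

Then $|a_{k,s}|\le2$, $D_k(0)=1$, and

$$\Delta_y^{2k}|\cdot|^z(0)=-c_{k,0}D_k(z)|y|^z\qquad(\Re z>0).\tag{3}$$

Thus a nonreal zero of $D_k$ gives an oscillation that (2) does not detect and that the kernel must remove. Characteristic roots play a similar part for differences with geometric nodes in Fejzić (2025). We need three elementary facts.

(F1) *The real zeros of $D_k$ are $2,4,\dots,2k-2$, and they are simple.* These are zeros by (3), since $\Delta^{2k}_y$ annihilates polynomials of degree below $2k$. By Rolle's theorem, a sum of $k$ real exponentials has at most $k-1$ real zeros, counted with multiplicity.

(F2) *The zeros of $D_k$ lie in a vertical strip. For $R\ge1$, at most $CR\log(2k)$ of them lie in $|z|\le R$, with $C$ absolute.* The term $s=1$ or $s=k$ dominates when $|\Re z|$ is large. The count follows from Jensen's formula and $|D_k(z)|\le2k^{1+|z|}$.

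(F3) *Fix $k$, $\eta>0$ and a compact interval $I$. If $\Re z_0\in I$ and $G$ is holomorphic on $|z-z_0|\le\eta$, then $|G(z_0)|\le C\max_{|z-z_0|\le\eta}|D_k(z)G(z)|$.* Indeed, the coefficient vectors $(a_{k,s}s^{z_0})_s$ of the sums $u\mapsto D_k(z_0+u)$ lie in a compact set not containing $0$. Each nonzero sum is bounded away from zero on some circle $|u|=\eta'\le\eta$, and so are all sums with nearby coefficients. A finite cover and the maximum principle give the claim.

We also use Jensen's inequality in a strip. Let $\Psi$ be holomorphic with $|\Psi|\le A$ on $b<\Re z<b+2R$, and let $\Psi(z_0)\ne0$ for a real $z_0\in(b,b+R]$. Then

$$\sum_w(\Re w-b)\le\frac{CR^2}{z_0-b}\log\frac{A}{|\Psi(z_0)|},\tag{4}$$

where $C$ is absolute and $w$ runs over the zeros with $b<\Re w\le b+R$ and $|\Im w|\le R$. To see this, map the strip onto the upper half-plane by $\tau_z=\exp(i\pi(z-b)/(2R))$. In Jensen's inequality for the half-plane, $w$ contributes

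$$\log\Big|\frac{\tau_{z_0}-\bar\tau_w}{\tau_{z_0}-\tau_w}\Big|\ge\frac{2\,\Im\tau_{z_0}\,\Im\tau_w}{|\tau_{z_0}-\bar\tau_w|^2}\ge\frac{c(z_0-b)(\Re w-b)}{R^2}.$$

Let $\mathcal Z_k$ consist of those nonreal zeros $w$ of $D_k$, repeated according to multiplicity, for which either $\Re w\ge0$, or $\Re w>-1$ and $|w|\ge\sqrt k$. The first theorem counts these zeros over all $k$ together. The sums $D_k(-z)$ occur as approximations of the alternating zeta function in Biane, Pitman, and Yor (2001, Section 5); we need a quantitative form of that connection. The twist by a multiplicative function in part (b) follows the method of Davenport and Heilbronn (1936).

**Theorem 1** (a) *There is an absolute constant $C$ such that, for $R\ge2$,*

$$\sum_{k\ge1}\ \sum_{w\in\mathcal Z_k,\ |w|\le R}(2+\Re w)\le CR^3\log^8R.\tag{5}$$

(b) *Let $0<\sigma_1<\sigma_2$. There is $c>0$ such that, for all large $R$, at least $cR^3$ distinct nonreal points $w$ with $\sigma_1<\Re w<\sigma_2$ and $|w|\le R$ are zeros of some $D_k$ with $k\ge cR^2$.*

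*Proof* Throughout, $j$ runs over the odd positive integers. Let $p_k=4^{-k}\binom{2k}{k}\ge1/(2\sqrt k)$, and let $U_k$ have density $\cos^{2k}(\pi v/2)/(2p_k)$ on $(-1,1)$. For $0<\Re z<2$ we evaluate $\int_0^\infty t^{-1-z}\sin^{2k}t\,dt$ in two ways. The first uses

$$\sin^{2k}t=p_k\sum_{s=1}^ka_{k,s}(1-\cos2st),\qquad\int_0^\infty\frac{1-\cos t}{t^{1+z}}\,dt=\frac{\pi}{2\Gamma(1+z)\sin(\pi z/2)}.$$

The second substitutes $t=\pi(j+v)/2$ on each period. Equating the results gives

$$D_k(z)=4\pi^{-1-z}\,\Gamma(1+z)\sin(\pi z/2)\,W_k(z),\qquad W_k(z)=\sum_jE(j+U_k)^{-1-z}.\tag{6}$$

The formula

$$W_k(z)=(1-2^{-1-z})\zeta(1+z)+\sum_j\big\{E(j+U_k)^{-1-z}-j^{-1-z}\big\}\tag{7}$$

continues (6) to $-1<\Re z<2k$, $z\ne0$. In that strip $D_k$ and $W_k$ have the same nonreal zeros.

Since $\cos(\pi v/2)\le1-v^2$ on $(-1,1)$, for real $0\le b\le k$ we have

$$\cos^{2k}(\pi v/2)(1-|v|)^{-b}\le(1-v^2)^{2k-b}(1+|v|)^b\le e^{-kv^2+b|v|}.\tag{8}$$

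Using $b|v|\le kv^2/2+b^2/(2k)$ and integrating, we obtain

$$E\big[(1+kU_k^2)(1-|U_k|)^{-b}\big]\le Ce^{b^2/(2k)}.\tag{9}$$

(a) Suppose that $\Re z\ge0$, $z\neq0$ and $|z|+3\le\sqrt k$. By Taylor's formula, $EU_k=0$ and (9), the series in (7) has modulus at most

$$|(1+z)(2+z)|\sum_jj^{-3}\,E\big[U_k^2(1-|U_k|)^{-3-\Re z}\big]\le C(1+|z|)^2/k.$$

On the other hand, $|\zeta(1+z)|\ge c\log^{-7}(2+|z|)$ for $\Re z\ge0$, $z\neq 0$ (Titchmarsh 1986, Section 3.6), and $|1-2^{-1-z}|\ge1/2$ there. Together with the definition of $\mathcal Z_k$, this shows that only indices $k\le k_R=CR^2\log^7R$ contribute to (5).

Write $2+\Re w\le3+(\Re w-1)_+$. By (F2), the constant $3$ contributes $O(k_RR\log R)=O(R^3\log^8R)$. Again by (F2), the terms $(\Re w-1)_+$ with $k\le3R$ contribute $O(R^3\log R)$.

For $k>3R$, inequality (9) gives $|W_k|\le Ce^{5R^2/k}$ on $1<\Re z<1+2R$. By convexity, $W_k(1+R)\ge E(1+U_k)^{-2-R}\ge1$. Hence (4), with $b=1$ and $z_0=1+R$, yields

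$$\sum_{w\in\mathcal Z_k,\ |w|\le R}(\Re w-1)_+\le CR(1+R^2/k).$$

Summation over $k\le k_R$ proves (5).

(b) Let $\lambda$ be the completely multiplicative function equal to $-1$ at every prime, and put

$$\Lambda(u,\theta)=\sum_j\lambda(j)j^{-1-u}e^{-\theta/j^2},\qquad\Re u>0,\ \theta\in\mathbb C.$$

Fix $\sigma\in(\sigma_1,\sigma_2)$. For $0<b<\sigma/2$,

$$\int_0^\infty\theta^{b-1}\Lambda(\sigma,\theta)\,d\theta=\Gamma(b)\prod_{p\text{ odd prime}}(1+p^{-1-\sigma+2b})^{-1}.$$

The right side tends to $0$ as $b\uparrow\sigma/2$, so $\Lambda(\sigma,\cdot)$ is not positive on all of $(0,\infty)$. As $\Lambda(\sigma,0)>0$, it vanishes at some $\theta_0>0$. Neither $\Lambda(\sigma,\cdot)$ nor $\Lambda(\cdot,\theta_0)$ vanishes identically; the latter tends to $e^{-\theta_0}$ at $+\infty$. We can therefore choose, in this order:

- a closed disc $\Theta\subset\{\Re\theta>0\}$ centred at $\theta_0$, with $\Lambda(\sigma,\cdot)\ne0$ on $\partial\Theta$;
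- a closed disc $\mathcal U\subset\{\sigma_1<\Re u<\sigma_2\}$ centred at $\sigma$, of radius below $1/2$, with $\Lambda\ne0$ on $\mathcal U\times\partial\Theta$ and on $\partial\mathcal U\times\{\theta_0\}$;
- a closed real interval $J\subset\Theta$ around $\theta_0$, with $\Lambda\ne0$ on $\partial\mathcal U\times J$.

By the argument principle and Rouché's theorem, there are $\eta>0$ and an integer $l$ with the following property. If $G$ is holomorphic and $|G-\Lambda|<\eta$ on $\mathcal U\times\Theta$, then $G(\cdot,\theta)$ has a zero in $\mathcal U$ for each $\theta\in J$, and $G(u,\cdot)$ has exactly $l$ zeros in $\Theta$ for each $u\in\mathcal U$.

For large $T$, put $\nu=T^2/(\pi^2\theta)$ and

$$G_T(u,\theta)=\frac{T}{2\sqrt{\pi\theta}}\sum_j\int_{-1}^1\cos^{2\nu}(\pi v/2)\,(j+v)^{-1-u-iT}dv.$$

Take out the factor $j^{-1-u-iT}$ and substitute $v=t/T$. As $T\to\infty$, the remaining integrand tends to $e^{-t^2/(4\theta)-it/j}$, uniformly in $j$, in $(u,\theta)\in\mathcal U\times\Theta$ and in bounded $t$. It is dominated by $Ce^{-ct^2}$, by (8) with $\Re\nu$ in place of $k$. Therefore

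$$G_T(u,\theta)-\sum_jj^{-iT}j^{-1-u}e^{-\theta/j^2}\longrightarrow0\quad\text{uniformly on }\mathcal U\times\Theta.$$

By the Kronecker–Weyl theorem, the set of $T$ for which $p^{-iT}$ is within a prescribed distance of $-1$, for each of finitely many primes $p$, has positive density. The last series converges absolutely, uniformly in $T$. Hence, for large $R$, the interval $[R/4,R/2]$ contains at least $cR$ points $T$, at mutual distance at least 1, with $|G_T-\Lambda|<\eta$ on $\mathcal U\times\Theta$.

For each such $T$, at least $cR^2$ integers $k$ satisfy $\theta_k=T^2/(\pi^2k)\in J$, and all of them exceed $cR^2$. The function $G_T(u,\theta_k)$ is a nonzero multiple of $W_k(u+iT)$, so $D_k$ has a zero in $\mathcal U+iT$. Any one point arises from at most $l$ values of $k$, and the discs $\mathcal U+iT$ are disjoint. ■

### 2.2. *Kernels and the estimator*

For a radial integrable seed $K$ with $\int K=1$, let

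$$M_k[K](y)=\sum_{s=1}^ka_{k,s}s^{-d}K(y/s).$$

For $d=1$ this is the kernel $M_k$ of MM. The Mellin transform $K^*(z)=\int K(y)|y|^zdy$ satisfies

$$(M_k[K])^*=D_kK^*.\tag{10}$$

We therefore look for one transform divisible by every $D_k$. Comparison of smoothing operators through divisibility of transforms goes back to Shapiro (1968). Belomestny and Goldenshluger (2020) define kernels by Mellin inversion for multiplicative deconvolution.

Say that $F$ *decays on strips* if $F(z)=O(e^{-|\Im z|})$ as $|\Im z|\to\infty$, locally uniformly in $\Re z$. Suppose that such an $F$ is holomorphic in an open vertical strip or half-plane containing $0$, and is real on the real axis. Let $\varpi$ be the area of the unit sphere, with $\varpi=2$ for $d=1$. By Cauchy's theorem and Fourier inversion, the *inverse transform*

$$K(y)=\frac1{2\pi\varpi}\int_{\mathbb R}F(\sigma+i\gamma)|y|^{-d-\sigma-i\gamma}d\gamma\tag{11}$$

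does not depend on $\sigma$, is real and continuous for $y\ne0$, and satisfies $K^*=F$. Also $|K(y)|\le C_\sigma|y|^{-d-\sigma}$ for every $\sigma$ in the domain. Identities between kernels are understood for $y\ne0$.

**Theorem 2** *For each $d\ge1$ and $q\in(1,2)$ there is a bounded continuous radial function $M$ with $\int M=1$ such that:*

(a) *$|M(y)|\le C\exp(-\log^q|y|)$ for $|y|\ge1$;*

(b) *for every $k$, $M=M_k[K_k]$ with a radial seed $K_k$ satisfying $\int K_k(y)|y|^{2k}dy=0$. Moreover, there is $\delta_k>0$ such that $|K_k(y)|\le C_{k,\sigma}|y|^{-d-\sigma}$ for all $\sigma\ge-\delta_k$.*

*Proof* Choose $2<p'<p<3$ with $p/(p-1)>q$. Let $w$ run through $2,4,6,\dots$ and through all the $\mathcal Z_k$, with repetitions, and put $a=w+d+2$. Then $0<\Re a\le C(2+\Re w)$. Summing (5) over dyadic values of $R$ gives

$$\sum_a\frac{\Re a}{|a|^{1+p'}}<\infty.\tag{12}$$

We use the half-plane canonical product of Nevanlinna (1925). With $\mathcal E(u)=(1-u)e^{u+u^2/2}$, let

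$$\Pi(v)=\prod_a\frac{\mathcal E(v/a)}{\mathcal E(-v/\bar a)},\qquad\Re v>0.$$

To bound one factor, write $u_1=v/a$, $u_2=-v/\bar a$ and $t=|v/a|$. Then $|u_1^m-u_2^m|\le2mt^m\Re a/|a|$ for $m\ge1$, and $|1-u_1|\le|1-u_2|$. For $t\le1/2$, the logarithm of the factor has modulus at most $4t^3\Re a/|a|$. For $t>1/2$, the logarithm of its modulus is at most $2(t+t^2)\Re a/|a|$. Both bounds are at most $Ct^{p'}\Re a/|a|$.

By (12), $\Pi$ is holomorphic, has exactly the zeros $a$, and satisfies $|\Pi(v)|\le\exp(C|v|^{p'})$. It is real on the real axis because its zeros are symmetric. As $w=0$ does not occur, we may define

$$F(z)=\frac{\Pi(v)\exp(v^p)}{\Pi(d+2)\exp((d+2)^p)},\qquad v=z+d+2,\quad\Re v>0.$$

Since $\cos(p\pi/2)<0$, homogeneity gives $\Re(v^p)\le C(\Re v)^p-c|v|^p$. Consequently

$$|F(z)|\le C\exp\{C(\Re v)^p-c|v|^p\}.\tag{13}$$

Let $M$ be the inverse transform of $F$. Then $\int M=F(0)=1$. Taking $\sigma=-d-1$ in (11) gives $|M(y)|\le C|y|$, so $M$ is continuous once we set $M(0)=0$.

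(a) By (11) and (13), $|M(y)|\le C|y|^{2-t}e^{Ct^p}$ for every $t>0$. Take $t$ to be a small multiple of $(\log|y|)^{1/(p-1)}$. This gives $|M(y)|\le C|y|^2\exp(-c\log^{p/(p-1)}|y|)$ for $|y|>1$, which implies (a) and the boundedness of $M$.

(b) By (F1) and the construction, $F/D_k$ can have poles in $\Re z>-1$ only at points with $\Re z<0$ and $|z|<\sqrt k$. There are finitely many such poles, so $F/D_k$ is holomorphic in some half-plane $\Re z>-2\delta_k$. It decays on strips by (F3) and (13). Let $K_k$ be its inverse transform. Then $\int K_k=1$, and $M_k[K_k]=M$ by (10) and uniqueness of the transform. Finally, $K_k^*(2k)=0$ because $F(2k)=0$ and $D_k(2k)\ne0$. ■

The variance bound will need a nonnegative kernel of the same form. It is used only in proofs, so it may depend on $k$.

**Theorem 3** *For every $k$ there is a radial seed $K_k^+$, with $|K_k^+(y)|\le C(1+|y|)^{-d-2}$, such that $N_k=M_k[K_k^+]$ is continuous and strictly positive for $y\ne0$. For $k=1$ the seed decays faster than every power.*

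*Proof* List the zeros of $D_k$ in the upper half-plane as $\sigma_j+i\gamma_j$, with multiplicity, and put $b_j=\pi/(2\gamma_j)$. By (F2), the $\sigma_j$ are bounded and $\sum b_j^2<\infty$. Take independent variables $\xi_0\sim N(0,2)$ and $\xi_j=\pm b_j$, the latter with probabilities proportional to $e^{\mp b_j\sigma_j}$. Since $E\xi_j=O(b_j^2)$, the series $\xi=\sum_{j\ge0}\xi_j$ converges almost surely, and

$$F^+(z)=Ee^{z\xi}=e^{z^2}\prod_{j\ge1}\frac{\cosh(b_j(z-\sigma_j))}{\cosh(b_j\sigma_j)}.$$

The product converges locally uniformly. Its convergence at $2\Re z$ supplies the uniform integrability needed for this identity.

The $j$th factor vanishes at $\sigma_j\pm i\gamma_j$, and $|F^+(\sigma+i\gamma)|\le F^+(\sigma)e^{-\gamma^2}$. By (F1) and (F3), $F^+/D_k$ decays on strips and has no singularities other than simple poles at $2,\dots,2k-2$.

Let $K_k^+$ be its inverse transform from the half-plane $\Re z<2$. The line $\sigma=-d$ shows that $K_k^+$ is bounded. Moving the line to $\sigma=3$ shows that $K_k^+$ is a multiple of $|y|^{-d-2}$ plus $O(|y|^{-d-3})$. When $k=1$ there is no pole, and the line can be moved arbitrarily far.

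By (10), $N_k^*=F^+$ on the imaginary axis. Hence $N_k(y)=g(\log|y|)/(\varpi|y|^d)$, where $g$ is the density of $\xi$. As a mixture of translates of a normal density, $g$ is continuous and positive. ■

From now on $q$ and $M$ are fixed. Our estimator is $\hat f_h=\hat f_M$, given by (1).

Put $r(y)=-\Delta_y^{2k}f(x)/c_{k,0}$. A change of variables and the symmetry of $K$ give the identity in Theorem 3 of MM:

$$B(\hat f_{M_k[K]}(x))=\int K(y)r(hy)\,dy.\tag{14}$$

It is valid whenever $\int|K(y)|f(x+shy)\,dy<\infty$ for $s=1,\dots,k$.

## 3. Finite sample and asymptotic properties

Suppose that (2) holds at $x$. Define

$$\rho(u)=u^{-d}P(|X-x|\le u),\qquad Q=H+\varepsilon^{-\beta}\sup_{u\ge\varepsilon}\rho(u).$$

For every density, $Q\le H+\varepsilon^{-\beta-d}$. For a bounded density, also $Q\le H+C\varepsilon^{-\beta}\sup f$. Put $\Omega(h)=Q\varepsilon^\beta\omega(h/\varepsilon)$, where $\omega(u)=1$ for $u\ge1$ and, for $0<u<1$,

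$$\omega(u)=\begin{cases}u^2\log(e/u)&\text{if }\beta=2\text{ and }k\ge2,\\ u^{\min(\beta,2)}&\text{otherwise.}\end{cases}$$

The function $\Omega$ is nondecreasing and $\Omega(2h)\le4\Omega(h)$. When $\beta=2k$, we have $\Omega(h)\le Q\varepsilon^{2k-2}h^2$. In Theorems 4, 5 and 7(a), $C$ depends only on $d,M,k,\beta$.

We first show that (2) alone limits the mass near $x$. As in Tauberian arguments of Wiener–Ikehara type, nonnegativity of $f$ takes the place of a boundedness assumption.

**Theorem 4** *If a density $f$ satisfies (2) at $x$, then $f(x)\le CQ\varepsilon^\beta$ and, for all $h>0$,*

$$|B(\hat f_{N_k}(x))|\le C\Omega(h),\qquad\rho(h)\le C\{f(x)+\Omega(h)\}.$$

*Proof* We have

$$f(x)+r(y)=\tfrac12\sum_{s=1}^ka_{k,s}\{f(x+sy)+f(x-sy)\}.$$

Averaging over $|y|\le\varepsilon$ gives $f(x)\le CQ\varepsilon^\beta$. Using the same identity for $u>\varepsilon$, and (2) for $u\le\varepsilon$, we get

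$$u^{-d}\int_{|y|\le u}|r(y)|\,dy\le CQ\min(u,\varepsilon)^\beta\qquad(u>0).$$

For any function $K$, let $m_j(K)=2^{jd}\sup\{|K(y)|:2^{j-1}\le|y|\le2^j\}$. Splitting $\mathbb R^d$ into these shells gives

$$\int|K(y)r(hy)|\,dy\le CQ\sum_{j\in\mathbb Z}m_j(K)\min(2^jh,\varepsilon)^\beta,\tag{15}$$

$$\int|K(y)|f(x+hy)\,dy\le\sum_{j\in\mathbb Z}m_j(K)\rho(2^jh).\tag{16}$$

The seed $K_k^+$ is bounded, so (14) applies to it. We have $m_j(K_k^+)\le C\min(2^{jd},2^{-2j})$, and $2^{-2j}$ can be replaced by $2^{-3j}$ when $k=1$. Split the sum in (15) at $2^j=1$ and at $2^j=\varepsilon/h$. The resulting geometric sums give the bound $C\Omega(h)$ for the bias.

Now $N_k\ge0$, and $N_k\ge c$ on $1/2\le|y|\le1$. Therefore

$$h^{-d}P(h/2<|X-x|\le h)\le C\,E\hat f_{N_k}(x)\le C\{f(x)+\Omega(h)\}.$$

Adding the probabilities for $h,h/2,h/4,\dots$ proves the bound on $\rho$. ■

For $\beta=2k$, the nonnegative kernel $N_k$ thus has bias $O(h^2)$. Theorem 7 of MM gives $O(h^\alpha)$, $\alpha<1$, for the Cauchy seed. The order $h^2$ is the best possible for a nonnegative kernel, as one sees by taking $f(x+y)=c|y|^2$ for small $y$.

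The next theorem is our main result.

**Theorem 5** *Let $M$ be the kernel of Theorem 2. Let $f$ be any density on $\mathbb R^d$ that satisfies (2) at $x$ for some $k\ge1$ and $\beta>0$.*

(a) *For all $n\ge1$ and $h>0$,*

$$|B(\hat f_h(x))|\le CQh^\beta,\qquad V(\hat f_h(x))\le\frac{C\{f(x)+\Omega(h)\}}{nh^d}.\tag{17}$$

(b) *Let $\beta=2k$. If $\lim_{h\downarrow0}h^{-2k}\Delta_{hy}^{2k}f(x)$ exists for every $y$, then $B(\hat f_h(x))=o(h^{2k})$. If $d=1$ and (2) holds at each point of a measurable set, with $H$ and $\varepsilon$ depending on the point, this conclusion holds at almost every point of the set.*

(c) *Define $R_2(h)$ by*

$$V(\hat f_h(x))=\frac1{nh^d}\Big\{f(x)\int M^2+R_2(h)-h^d\big[f(x)+B(\hat f_h(x))\big]^2\Big\}.$$

*If (2) also holds at $x$ with $k=1$ and $\beta=2$, and $Q_2$ is the corresponding value of $Q$, then $|R_2(h)|\le CQ_2h^2$.*

(d) *If $f$ is continuous at $x$, $f(x)>0$, $nh^d\to\infty$ and $nh^{2\beta+d}\to0$, then*

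$$(nh^d)^{1/2}(\hat f_h(x)-f(x))\xrightarrow{\ \mathrm d\ }N\Big(0,f(x)\int M^2\Big).$$

*Proof* (a) By Theorem 2(b), $m_j(K_k)\le C_{k,\sigma}2^{-j\sigma}$ for every $\sigma\ge-\delta_k$. Hence $\sum_jm_j(K_k)2^{jb}<\infty$ for every $b\ge0$. The function $\rho$ is bounded by Theorem 4, so (16) justifies (14) for the seed $K_k$. Since $M=M_k[K_k]$, inequality (15) gives

$$|B(\hat f_h(x))|\le CQh^\beta\sum_jm_j(K_k)2^{j\beta}\le CQh^\beta.$$

For the variance, (16) and Theorem 4 give

$$nh^dV(\hat f_h(x))\le\int M^2(y)f(x+hy)\,dy\le C\{f(x)+\Omega(h)\}\sum_jm_j(M^2)\max(1,4^j).\tag{18}$$

The last sum is finite because $M$ is bounded and decays faster than every power.

(b) The part of the integral (14) over $|y|>\varepsilon/h$ is at most $CQ\varepsilon^{2k}\sum_{2^j>\varepsilon/h}m_j(K_k)=O(h^{2k+1})$ in modulus. By dominated convergence on the remaining part,

$$h^{-2k}B(\hat f_h(x))\to\int K_k(y)r_0(y)\,dy,\qquad r_0(y)=\lim_{h\downarrow0}h^{-2k}r(hy).$$

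The function $r_0$ is positively homogeneous of degree $2k$ and is bounded on the unit sphere. In polar coordinates the limit is a multiple of $\int K_k(y)|y|^{2k}dy=0$.

For the last assertion we use the theorem of Marcinkiewicz and Zygmund (1936). It states that if a measurable function on $\mathbb R$ satisfies $\Delta_h^{2k}f(x)=O(h^{2k})$ at every point of a measurable set, then it has a Peano derivative of order $2k$ at almost every point of the set. At such points the required limit exists.

(c) We have $R_2(h)=\int M^2(y)\{f(x+hy)-f(x)\}dy$. By symmetry this equals $\frac12\int M^2(y)\Delta^2_{hy}f(x)\,dy$. Apply (15) with $k=1$ and $K=M^2$.

(d) The assumptions force $h\to0$. For fixed $A$, the part of $R_2(h)$ over $|y|\le A$ tends to $0$ by continuity. Since $\rho$ is bounded, the rest is $O(\sum_{2^j>A}m_j(M^2))$ uniformly in $h$. Thus $nh^dV(\hat f_h(x))\to f(x)\int M^2$. The centred summands of $(nh^d)^{1/2}\hat f_h(x)$ are uniformly $O((nh^d)^{-1/2})$, so Lindeberg's condition holds. The bias is negligible by (a). ■

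For $d=1$, $\beta=2k$ and bounded $f$, parts (a) and (c) give the conclusions of Theorem 6 of MM for every $k$, with one and the same estimator. We now show that the usual kernels, including those of infinite order, cannot do this.

**Theorem 6** *Let the real function $L$ satisfy one of the following conditions:*

(i) *$L$ is integrable, $\int L=1$, and $|L(y)|\le C\exp(-\log^{q'}|y|)$ for $|y|\ge1$ and some $q'>2$;*

(ii) *$L$ is square integrable, and its Fourier transform $\phi$ is bounded and equals 1 near the origin.*

*Let $0<\sigma_1<\sigma_2$. For infinitely many $k$ there is a continuous compactly supported density $f$, infinitely differentiable away from $0$, such that $\Delta_y^{2k}f(0)=0$ and $|f(y)-f(0)|\le C|y|^{\sigma_1}$ for small $y$, but*

$$\limsup_{h\to0}h^{-\sigma_2}|B(\hat f_L(0))|=\infty.$$

*Proof* Let $\chi\ge0$ be smooth, radial, supported in the unit ball and equal to 1 near $0$. Write $O(h^\infty)$ for a quantity that is $O(h^A)$ for every $A$. We claim that, for nonreal $w$ with $\Re w>0$,

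$$\int L(y)\chi(hy)\,dy=1+O(h^\infty),\qquad\int L(y)\chi(hy)|hy|^wdy=\alpha(w)\Psi(w)h^w+O(h^\infty).\tag{19}$$

Here $\alpha(w)\ne0$, and $\Psi$ is holomorphic in $\Re z>0$ and not identically zero. We also claim that, with $b=\sigma_1/2$ and some $p\in[1,2)$,

$$\log|\Psi(z)|\le C+C(\Re z-b)^p\qquad(\Re z>b).\tag{20}$$

In case (i), take $\alpha=1$ and $\Psi=L^*$. The decay of $L$ gives (19), and $\Psi(z)\to1$ as $z\downarrow0$. Young's inequality, applied to $\int_0^\infty\exp\{(\Re z+d)t-t^{q'}\}dt$, gives (20) with $p=q'/(q'-1)$.

In case (ii), the distribution $|y|^w$ has Fourier transform $(2\pi)^d\alpha(w)|u|^{-d-w}$ away from the origin, where

$$\alpha(w)=2^w\pi^{-d/2}\,\Gamma((w+d)/2)/\Gamma(-w/2)\ne0.$$

All derivatives of $(1-\chi)|y|^w$ of high enough order are integrable. Hence the transform of $\chi|y|^w$ differs from that of $|y|^w$ by a function decaying faster than every power at infinity. For $\psi=\chi$ and $\psi=\chi|y|^w$, Plancherel's theorem and Fourier inversion give

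$$\int L(y)\psi(hy)\,dy-\psi(0)=(2\pi)^{-d}\int\{\phi(hu)-1\}\hat\psi(u)\,du.$$

The integrand vanishes for $|u|\le c/h$, so (19) holds with $\Psi(z)=\int\{\phi(u)-1\}|u|^{-d-z}du$. This function satisfies (20) with $p=1$. Since $\phi$ is square integrable, $|\Psi(z)|\to\infty$ as $z\downarrow0$. The claims are proved.

Fix a real $z_0>b$ with $\Psi(z_0)\ne0$. By (20), the function $\Psi(z)\exp\{-C(2R)^{p-1}(z-b)\}$ is bounded by $e^C$ on $b<\Re z<b+2R$. Inequality (4) then shows that $\Psi$ has $O(R^{p+1})=o(R^3)$ zeros with $\sigma_1<\Re w<\sigma_2$ and $|w|\le R$. By Theorem 1(b), for arbitrarily large $k$ there is a nonreal $w$ in this strip with $D_k(w)=0$ and $\Psi(w)\ne0$.

Put $f(y)=c\chi(y)(1+\Re|y|^w)$, with $c$ chosen so that $\int f=1$. This is a density with the stated regularity, and (3) gives $\Delta_y^{2k}f(0)=0$ for small $y$. By (19),

$$B(\hat f_L(0))=c\,\Re\{\alpha(w)\Psi(w)h^w\}+O(h^\infty).\tag{21}$$

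As $w$ is not real, this has exact order $h^{\Re w}$ along a sequence $h\to0$. ■

With $\sigma_1=2$ and $d=1$, these densities meet every hypothesis on $f$ in Theorem 6 of MM. The bias of $L$ is nevertheless not $O(h^{2+\delta})$, for a prescribed $\delta>0$. Taking $\sigma_2$ small shows that, under (2) alone, $L$ guarantees no positive power of $h$ common to all $k$. Theorem 6 also shows that the range $q<2$ in Theorem 2 cannot be extended to any $q>2$.

The kernel $M$ takes negative values, because $M^*(2)=0$. We finish with two nonnegative estimators. The first is $\hat f_h^+=\max(\hat f_h,0)$.

The second uses the method of Lepski (1990), in the form given by Goldenshluger and Nemirovski (1997). Let $n\ge2$, $\ell=4\log n$ and $\mathcal H=\{2^{-j}:j\ge0\}\cap[1/n,1]$. For $h\in\mathcal H$, put

$$Y_{i,h}=\frac{M((X_i-x)/h)}{\|M\|_\infty},\qquad S_h=\sum_iY_{i,h}^2,\qquad e_h=\frac{5\|M\|_\infty\sqrt{\ell(S_h+\ell)}}{nh^d}+\sqrt{\frac{\ell}{nh^d}}.$$

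Let $I_h=[\hat f_h(x)-e_h,\hat f_h(x)+e_h]$. Take the largest $\hat h\in\mathcal H$ for which $\bigcap_{h\in\mathcal H,\,h\le\hat h}I_h$ is nonempty. Define $\tilde f(x)$ as the midpoint of this intersection, projected onto $[0,n]$.

**Theorem 7** *Let the density $f$ satisfy (2) at $x$.*

(a) *The estimator $\hat f_h^+(x)$ satisfies the variance bound in (17), and*

$$|B(\hat f_h^+(x))|\le C\Big\{Qh^\beta+\frac1{nh^d}+\Big(\frac{\Omega(h)}{nh^d}\Big)^{1/2}\Big\}.$$

*For $\beta=2k$ this is $O(h^{2k})$ when $n^{-1/(4k+d-2)}\le h\le1$, and in particular when $h=n^{-1/(4k+d)}$.*

(b) *There is $C'$, depending only on $d,M,k,\beta,H,\varepsilon$, such that for all $n\ge2$*

$$E(\tilde f(x)-f(x))^2\le C'(\log n/n)^{2\beta/(2\beta+d)}.$$

*Proof* (a) A 1-Lipschitz map does not increase variance. Let $B$ and $V$ be the bias and variance of $\hat f_h(x)$, and put $Z=E\hat f_h(x)-\hat f_h(x)$. Then

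$$0\le E\{\hat f_h^+(x)-\hat f_h(x)\}\le|B|+E(Z-f(x))_+\le|B|+\tfrac12\Big\{\sqrt{V+f(x)^2}-f(x)\Big\}.$$

Insert (17) and use $\sqrt{t^2+at+b}\le t+a/2+\sqrt b$ for $t,a,b\ge0$. For the last assertion, note that $\Omega(h)=O(h^2)$ and $1/(nh^d)\le h^{4k-2}$ in the stated range.

(b) The quantities $Q$, $f(x)$ and $\Omega$ are bounded in terms of the listed parameters, so we may assume that $n$ is large. Put $s_h=ES_h$. By Bernstein's inequality, outside an event of probability at most $4ne^{-\ell}=4n^{-3}$, we have for all $h\in\mathcal H$

$$\Big|\sum_i(Y_{i,h}-EY_{i,h})\Big|\le\sqrt{2s_h\ell}+\tfrac43\ell,\qquad|S_h-s_h|\le\sqrt{2s_h\ell}+\ell\le\tfrac12s_h+2\ell.$$

Suppose that these inequalities hold. Then $s_h\le2S_h+4\ell$, so the first term of $e_h$ bounds $|\hat f_h(x)-E\hat f_h(x)|$. By (17), there is a deterministic $h_*\in\mathcal H$, of exact order $(\ell/n)^{1/(2\beta+d)}$, such that the second term bounds the absolute bias for all $h\le h_*$.

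Hence $f(x)\in I_h$ for all these $h$. It follows that $\hat h\ge h_*$ and $|\tilde f(x)-f(x)|\le2e_{h_*}$. By (18), $S_{h_*}\le2s_{h_*}+2\ell\le C'nh_*^d$, so $e_{h_*}^2\le C'\ell/(nh_*^d)$. The exceptional event adds at most $4/n$ to the risk. ■

The rate in (b) is the familiar one for pointwise adaptation over Hölder classes, where the logarithm is the known price of adaptation (Lepski 1990; Brown and Low 1996). Enlarging those classes to the ones defined by (2), with no upper bound on $k$, therefore does not change the rate.

## 4. Example

The effect of a mismatched kernel is already visible for $d=1$ and $k=2$. Here $D_2(z)=(4-2^z)/3$, which vanishes at $w=2+2\pi i/\log2$. The corresponding density from the proof of Theorem 6 is

$$f(t)=c\chi(t)\{1+t^2\cos(2\pi\log_2|t|)\},\qquad f(0)=c.$$

It is bounded and continuous, and it satisfies the Lipschitz conditions of MM of orders 2 and 4 at every point.

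The standard normal density $\varphi$ has transform $\varphi^*(z)=2^{z/2}\Gamma((z+1)/2)/\sqrt\pi$, which has no zeros. Three kernels used in Section 4 of MM have the following transforms.

| Kernel $L$ | $L^*(z)/\varphi^*(z)$ |
|---|---|
| $\frac12(3-t^2)\varphi(t)$ | $1-z/2$ |
| $\frac18(15-10t^2+t^4)\varphi(t)$ | $(1-z/2)(1-z/4)$ |
| $M_3[\varphi]$ | $(15-6\cdot2^z+3^z)/10$ |

None of these vanishes at $w$. The last equals $(3^w-9)/10$ there, and $\log_23$ is not an integer. By (21), each of the three estimators has bias at $0$ that is $O(h^2)$ but not $o(h^2)$.

In contrast, (2) holds at $0$ with $k=2$, $H=0$ and every $\beta$. Theorem 5 therefore shows that the bias of $\hat f_h(0)$ decreases faster than every power of $h$, although $M$ was chosen without reference to $k$.

## 5. Summary

One kernel can be written in the form $M_k$ for every $k$. Its estimator attains bias $O(h^\beta)$ and variance $O(1/(nh^d))$ under the one-point condition (2), whatever the order and with no further assumption on the density. It also leads to a nonnegative estimator that adapts to $k$ and $\beta$. Flat-top kernels and kernels with light tails cannot replace it.

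The constants depend on $k$, and the estimators of Theorem 7 need not integrate to one. The kernel is given by an infinite product, and we have not studied its numerical performance. Whether the boundary tail exponent $q=2$ is attainable is not settled here.
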